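# On the Training Time of Message Passing Neural Networks: A Sharp Law for Width, Depth, and Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-squashing is the usual explanation for why Message Passing Neural Networks (MPNNs) fail to learn long-range tasks. Its theory, however, concerns Jacobians and expressivity, and does not say what training achieves. We determine the exponent of the training time on every graph. For a Gaussian-initialized convolutional ReLU MPNN of width $p$ and depth $m$ with a normalized readout, gradient flow learns to transfer a label from node $u$ to node $v$ in time $\exp\big((1+o(1))(m/p-\log (P^m)_{vu})\big)$, whenever this exponent exceeds a polylogarithm. Here $P$ is the random-walk matrix. We deduce that: (i) With training budget $B$, no number of layers can learn beyond a distance of order $\sqrt p\,\log B$. This proves, for trained networks and with a sharp constant, a conjecture of Di Giovanni et al. (2023); (ii) Depth gives an exponential speed-up before it hurts, and on a ring the best depth for distance $r$ is of order $r\sqrt p$; (iii) The topology enters through the Laplace transform of the hitting time at rate about $1/p$, which commute time does not determine.

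## 1 Introduction

Message Passing Neural Networks (MPNNs) compute node representations by repeatedly combining the features of adjacent nodes (Gilmer et al., 2017). They often fail when a prediction depends on a distant node, a problem known as *over-squashing* (Alon & Yahav, 2021). Topping et al. (2022) formalized it through the Jacobian of node features. Di Giovanni et al. (2023) then studied how this Jacobian depends on width, depth, and topology.

The experiments of Di Giovanni et al. (2023) concern *training*. A network is asked to copy a label across a graph. It fails beyond a certain distance, which grows with the width and varies with the graph. The authors conjectured that, for bounded width and Lipschitz regularity, there is a distance $\tilde r$ past which no depth suffices. They also raised the possibility of a useful range of depths between over-squashing and vanishing gradients. Three **questions remain open**: (i) Does such a horizon exist, and how does it grow with the width? (ii) Which depth is best? (iii) Which property of the graph decides whether a task is learned?

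In this work we answer these questions for the convolutional MPNNs of that paper, by proving matching bounds on the exponent of the training time.

**Contributions and outline.**

- In Section 3 we show that *width* $p$ acts as a killing rate of about $1/p$ on the random walk that carries messages. This determines the sensitivity of the network (Theorem 3.1) and its training time (Theorem 3.2, the main result). We make no assumption on the activation patterns, and all layers may be trained.
- In Section 4 we find the optimal *depth* on the ring (Theorem 4.1) and prove that the horizon exists on every graph (Theorem 4.2).
- In Section 5 we show that, at the best depth, the role of the *topology* is captured by one quantity, the free energy of the hitting time (Theorem 5.1). Graphs with equal distance, effective resistance, and commute time can have very different training times (Proposition 5.2).

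## 2 Background and related work

### 2.1 The message-passing paradigm

Let $\mathsf G$ be a connected simple graph with $n$ nodes, adjacency matrix $\mathbf A$, and degree matrix $\mathbf D$. Fix $c_{\mathsf r},c_{\mathsf a}>0$ with sum one, and let $P=c_{\mathsf r}I+c_{\mathsf a}\mathbf D^{-1}\mathbf A$. We study the layers

$$h_z^{t}=\mathsf{ReLU}\big(W^{t}(Ph^{t-1})_z\big),\qquad h^0_z=x_z\in\mathbb R^p,\qquad t=1,\dots,m. \tag{1}$$

Superscripts on features and weights denote layers. By positive homogeneity, the substitution $h\mapsto\mathbf D^{1/2}h$ turns (1) into the symmetrically normalized MPNN in Section 5 of Di Giovanni et al. (2023). Section 3 only uses that $P$ is stochastic with nonzero entries at least $c/n$, so it also covers GCN (Kipf & Welling, 2017).

The prediction at $v$ is obtained by normalizing and applying a two-layer linear head:

$$f_\theta(x)=w^\top U\phi(x),\qquad \phi(x)=h_v^m/\|h_v^m\|,\qquad \theta=(W^1,\dots,W^m,U,w).$$

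Initially, the entries of the $W^t$ are independent $\mathcal N(0,2/p)$ variables, $U=I$, and $w=0$. The normalization makes $f_\theta$ invariant under rescaling any $W^t$. A failure to learn therefore cannot be attributed to features that shrink with depth.

### 2.2 The problem: learning a long-range task

Let $u,v$ be nodes at distance $r\ge1$. Two inputs $x^+,x^-$ differ only at $u$ and have labels $+1,-1$ at $v$. The loss is

$$\mathcal L(\theta)=\tfrac14\big(f_\theta(x^+)-1\big)^2+\tfrac14\big(f_\theta(x^-)+1\big)^2 .$$

A model that ignores $u$ has loss at least $1/2$. A model with loss at most $1/8$ classifies both inputs correctly.

**Assumption 2.1.** All features have norm at most one. For a constant $a_0>0$ and a unit vector $\xi^0$ orthogonal to $x_u^+-x_u^-$, we have $\langle x_z^\pm,\xi^0\rangle\ge a_0\|x_z^\pm\|$ for all $z$. Moreover, $\|x_u^+-x_u^-\|$ and all sums $\sum_yP_{zy}\|x_y^\pm\|$ are at least $1/(np)$.

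This allows arbitrary bounded features with a constant coordinate appended. It also covers the two-class Graph Transfer tasks of Di Giovanni et al. (2023), after scaling and padding with zeros.

We train the head together with any subset of the layers, possibly all of them. *Gradient flow* means a solution of $\dot\theta\in-\partial\mathcal L(\theta)$, with $\partial$ the Clarke subdifferential. To keep the normalization defined, the $W^t$ are frozen if $\|h_v^m\|$ ever falls to a positive threshold on one of the inputs. This threshold can be arbitrarily small and does not enter the bounds. For *gradient descent*, time is the sum of the step sizes.

**Definition 2.2.** The **training time** $\mathsf T_m$ is the first time at which gradient flow reaches $\mathcal L\le1/8$ with $m$ layers.

The task need not be hard to represent. Let $x_z=e_1/2$ for $z\ne u$, $x_u^+=(e_1+e_2)/2$, and $x_u^-=(e_1+e_3)/2$. Take $r$ layers with $W^t=\mathrm{diag}\big((P^r)_{vu}^{1/r},1,1,0,\dots,0\big)$, and set $U=I$ and $w=\sqrt2(e_2-e_3)$. These bounded weights have zero loss at every distance. With a scale-invariant readout, the horizon for this task is therefore a question about learning.

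### 2.3 Related work

**Over-squashing.** Topping et al. (2022), Black et al. (2023), and Di Giovanni et al. (2023) relate Jacobians to curvature, effective resistance, and commute time. The commute-time theorem of the last work assumes that all computational paths are active with equal probability. Di Giovanni et al. (2024) bound from below the depth and weights needed to mix two features. Arroyo et al. (2025) connect over-squashing to vanishing gradients. Bianchi (2026) analyses the range of finite diffusions, and studies experimentally the range that training selects. To our knowledge, no earlier result determines the training time of a long-range task.

**Deep random networks.** For fully connected ReLU networks, Jakub & Nica (2024) computed the finite-width drift of the angle between two inputs, including the rate $1/p$ that appears below. They also observed empirically that small angles predict poor training. DeZoort & Hanin (2023) study ReLU graph networks at initialization. We use the sign symmetry of ReLU gates (Hanin & Nica, 2020) and the computation of Gaussian Lyapunov exponents through volumes (Newman, 1986). Shamir (2019) proved exponential training times for scalar deep linear networks.

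**The goal of this work.** On a graph, a message travels along exponentially many paths. These paths share their weights and have different gates. We show that they neither cancel nor escape the decay seen in a single chain. We then show that this decay survives changes of the weights for long enough to determine the training time.

**Notations and conventions.** Let

$$\Lambda=nmp,\qquad \ell=\log\Lambda,\qquad E_m=\ell+\sqrt{\ell m/p}.$$

Throughout, $p$ is sufficiently large and the depth is *admissible*, meaning that $\ell\le p^{1/6}$. This allows $n$ and $m$ to exceed any polynomial in $p$. Constants $c,C>0$ depend only on $a_0$ and $c_{\mathsf a}$. Limits are taken as $p\to\infty$, and $a\ll b$ means $a=o(b)$. Proofs are in the Appendix.

## 3 The impact of width

Let $N\sim\mathrm{Bin}(p,1/2)$, and let $\chi_k$ be a chi variable with $k$ degrees of freedom. Define

$$\gamma=\mathbb E[\log\chi_N-\log\chi_{N-1}\mid N\ge p/4]=\frac1p+O(p^{-2}),$$

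$$\Phi_m=\underbrace{\gamma m}_{\text{model}}\ \underbrace{-\,\log (P^m)_{vu}}_{\text{topology}} .$$

Thus $e^{-\Phi_m}$ is the probability that a walk from $v$, killed at rate $\gamma$, is alive and at $u$ after $m$ steps. We measure sensitivity by $\Delta=\frac12(\phi(x^+)-\phi(x^-))$.

**Theorem 3.1 (Sensitivity law).** *Let Assumption 2.1 hold and let $K=e^{CE_m}$. With probability at least $1-1/\Lambda$:*

*(i) At initialization, $\|\Delta\|\ge K^{-1}e^{-C\ell^4}e^{-\Phi_m}$.*

*(ii) On the whole Euclidean ball of radius $1/K$ around the initial weights, $\|\Delta\|\le Ke^{-\Phi_m}$. On this ball, $\phi(x^\pm)$ are smooth in the weights, with first and second derivatives of norm at most $K$.*

The proof shows that the features of all nodes align with one random direction. After $O(p\ell)$ layers, all nodes have the same gates. The component that distinguishes the labels then grows more slowly than the common component, and $\gamma$ is the gap between the two rates. This is the same mechanism that makes features collinear in over-smoothing.

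**Theorem 3.2 (Training-time law).** *Let Assumption 2.1 hold. With probability at least $1-1/\Lambda$:*

*(i) Gradient flow, and gradient descent with any step sizes at most $1/2$, satisfy*

$$\mathcal L\ge\tfrac12-e^{-\Phi_m}\qquad\text{and}\qquad |f_\theta(x^+)-f_\theta(x^-)|\le e^{-\Phi_m}$$

*at every time $1\le s\le\exp(\Phi_m-CE_m)$.*

*(ii) $\mathsf T_m\le\exp(\Phi_m+CE_m+C\ell^4)$.*

*In particular, if $\Phi_m\gg\log^4(np)$, then*

$$\log\mathsf T_m=(1+o(1))\Big(\frac mp-\log (P^m)_{vu}\Big). \tag{2}$$

*The lower bound in (2) only needs $\Phi_m\gg\log(np)$.*

**Remark.** The proof of (i) gives three extensions. First, it applies to the average loss over up to $\Lambda$ oppositely labelled pairs, on different graphs with at most $n$ nodes, using the smallest of their exponents. This includes interactions such as the XOR of a bit at $v$ and a bit at $u$. Second, it survives multiplying the initial $W^t$ by factors in $[1/\Lambda,\Lambda]$. Third, for gradient flow from variance $2/p$, it also holds with the normalization removed.

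> **Message of the Section:** *Width does not change the leading cost of crossing the graph in $m$ steps. It sets the price of depth: every $p$ layers add about one to the exponent of the training time.*

## 4 The impact of depth

More layers give the walk more time to reach $u$, and also more time to be killed. We first describe this trade-off on the ring, and then bound what depth can achieve on any graph.

### 4.1 The intermediate regime: depth gives an exponential speed-up

**Theorem 4.1 (Optimal depth).** *Let $u,v$ be antipodal on a ring with $2r$ nodes, where $\sqrt p\log^4p\ll r\le\exp(p^{1/7})$. With probability $1-o(1)$,*

$$\log\mathsf T_m=(1+o(1))\begin{cases} r\log(2/c_{\mathsf a}) & \text{if } m=r,\\[4pt] \dfrac{r^2}{2c_{\mathsf a}m}+\dfrac mp & \text{if } m\gg r.\end{cases}$$

*The second expression is minimized at $m=r\sqrt{p/(2c_{\mathsf a})}$, where it equals $r\sqrt{2/(c_{\mathsf a}p)}$.*

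The intermediate regime therefore exists. Compared with the customary choice $m=r$, the best depth divides the *exponent* of the training time by a factor of order $\sqrt p$.

### 4.2 The horizon: no number of layers suffices

Let $B$ be a budget on both the number of layers and the training time.

**Theorem 4.2 (Horizon).** *Fix $\varepsilon>0$, let $\log^4(np)\ll\log B\le p^{1/7}$, and set*

$$\tilde r=\sqrt{c_{\mathsf a}p/2}\;\log B .$$

*With probability $1-o(1)$:*

*(i) On any given graph, if $r\ge(1+\varepsilon)\tilde r$, then for every depth $m\le B$ the loss stays at least $\frac12-\frac1B$ until time $B$. This holds for both algorithms in Theorem 3.2(i).*

*(ii) On the ring, if $r\le(1-\varepsilon)\tilde r$, then $\mathsf T_m\le B$ for some $m=O(p\log B)$.*

> **Message of the Section:** *Depth helps far beyond $m=r$, but only up to a horizon. On the ring, doubling this horizon requires four times the width or the square of the budget.*

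## 5 The impact of topology

### 5.1 On training time and hitting time

Let $\sigma_u$ be the first time at which the walk with transition matrix $P$ visits $u$. Define

$$\mathsf F_p(v,u)=-\log\mathbb E_v\big[e^{-\gamma\sigma_u}\big].$$

Up to scaling and symmetrization, this is the *free energy distance* of Kivimäki et al. (2014). The width plays the role of the temperature.

**Theorem 5.1 (Training time and free energy).** *Suppose that $\mathsf F_p(v,u)\gg\log^4(np)$, and that $n$ and $\mathsf F_p(v,u)$ are at most $\exp(p^{1/7})$. With probability $1-o(1)$,*

$$\min_{m\text{ admissible}}\log\mathsf T_m=(1+o(1))\,\mathsf F_p(v,u).$$

By Jensen's inequality, $\mathsf F_p(v,u)\le\gamma\,\mathbb E_v\sigma_u$. A width comparable to the access time $\mathbb E_v\sigma_u$ therefore makes the free energy bounded. On a fixed graph, $p\,\mathsf F_p(v,u)\to\mathbb E_v\sigma_u$, which recovers access time as the infinite-width limit. At finite width, the free energy can be dominated by rare fast walks.

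### 5.2 On training time and commute time

**Proposition 5.2.** *There are two trees of maximum degree at most three, with the same number $O(p)$ of nodes, on which $u,v$ have the same distance, effective resistance, and commute time, and which satisfy the following with probability $1-o(1)$. On the first, $\mathsf T_m\le\exp(C\log^4p)$ at some depth. On the second, $\mathsf T_m\ge\exp(cp^{1/4})$ at every admissible depth.*

The trees are a path and a comb. The teeth of the comb carry no current, so resistance ignores them. They do delay messages, and the width puts a price on delay. This suggests $\mathsf F_p$ as a width-dependent criterion for comparing rewirings. It can be computed by solving one linear system for each $u$.

> **Message of the Section:** *At the best depth, the exponent of the training time is set by the probability that a random walk from $v$ finds $u$ within a lifetime of mean about $p$.*

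## 6 Conclusion and discussion

**What was shown?** We determined the exponent of the time needed to learn a long-range transfer task, as a function of width, depth, and topology. This gives a horizon of order $\sqrt p\log B$, an optimal depth, and a graph quantity that governs training.

**Limitations.** The results are asymptotic, and the error terms are too large for numerical predictions at ordinary widths. They concern the layers (1), Gaussian initialization, a zero-initialized output, and full-batch training. They do not cover adaptive optimizers, attention, identity skip connections, or readouts that amplify the norm of the features. The upper bound is for gradient flow on one pair of inputs. The lower bound concerns the loss and the margin, and leaves open the sign of an exponentially small output.

**Where to go from here.** The constant $\gamma$ is a gap between two Lyapunov exponents. It would be useful to know whether (2) holds for other architectures with their own gap. If so, residual, orthogonal, and state-space designs could be compared through this one number.

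## Appendix A. General preliminaries

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\Lambda^{-5})$. We use $O(\Lambda^2)$ such events for each input pair. They hold together with probability at least $1-1/\Lambda$, even for $\Lambda$ pairs. Since $p\ge\ell^6$, an event that fails with probability $e^{-cp}$ holds w.o.p.

A quantity used at layer $t$ is *predictable* if it depends only on earlier layers. If a vector or bivector that we normalize vanishes, we replace it by a fixed unit one. This never happens on the events we retain. We write $\|y\wedge y'\|$ for the area spanned by $y,y'$, and $\wedge^2M$ for the map $y\wedge y'\mapsto My\wedge My'$.

**Balanced gates.** Let $W$ have independent $\mathcal N(0,2/p)$ entries and rows $W_i$. A *balanced gate* is a matrix $\Sigma=\mathrm{diag}(\psi(W_i))$, where $0\le\psi\le1$ and $\psi(W_i)+\psi(-W_i)=1$ almost surely. We use two examples.

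- The *ReLU gate* at $y$ has entries $\mathbf 1\{W_iy>0\}$. For $y=0$ we use $1/2$.
- The *secant gate* at $y\neq y'$ has entries $\big((W_iy)_+-(W_iy')_+\big)/(W_iy-W_iy')$. For $y=y'$ we use the ReLU gate. It satisfies $\mathsf{ReLU}(Wy)-\mathsf{ReLU}(Wy')=\Sigma W(y-y')$.

**Lemma A.1.** *For every balanced gate and fixed vector $y$,*

$$\mathbb E\|\Sigma Wy\|\le\Big(1-\frac5{8p}+O(p^{-2})\Big)\|y\| .$$

*If $\psi$ takes values in $\{0,1\}$, then $N=\operatorname{tr}\Sigma\sim\mathrm{Bin}(p,\frac12)$. Given $N$, the matrix $W^\top\Sigma W$ has the law of $\sum_{i\le N}W_i^\top W_i$.*

*Proof.* Given $W$, draw independent Bernoulli variables $\iota_i$ with means $\psi(W_i)$. Given $W_i$ up to sign, $\iota_i$ is a fair coin. The $\iota_i$ are therefore fair coins independent of the matrices $W_i^\top W_i$. This proves the second claim.

By Jensen's inequality, $\mathbb E\|\Sigma Wy\|\le\mathbb E\|\mathrm{diag}(\iota)Wy\|=\|y\|\,\mathbb E\sqrt Z$, where $Z=\frac2p\chi_N^2$. This variable has mean $1$, variance $5/p$, and third central moment $O(p^{-2})$. Now use

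$$\sqrt Z\le1+\tfrac12(Z-1)-\tfrac18(Z-1)^2+\tfrac1{16}(Z-1)^3 .\qquad\square$$

**The reference trajectory.** Let $\xi^t=\mathsf{ReLU}(W^t\xi^{t-1})=\Sigma^tW^t\xi^{t-1}$, where $\Sigma^t$ is the ReLU gate at $\xi^{t-1}$. Set

$$\lambda=\mathbb E\big[\log(\sqrt{2/p}\,\chi_N)\mid N\ge p/4\big].$$

The expansion $\mathbb E\log\chi_k^2=\log k-1/k+O(k^{-2})$ gives $\lambda=-\frac5{4p}+O(p^{-2})$ and $\gamma=\frac1p+O(p^{-2})$.

**Lemma A.2.** *Let $y_t$ be predictable unit vectors, and let $\omega_t$ be predictable unit decomposable bivectors. For a given interval of $k$ layers, w.o.p.*

$$\Big|\sum_t\log\|\Sigma^tW^ty_t\|-\lambda k\Big|+\Big|\sum_t\log\|\wedge^2(\Sigma^tW^t)\,\omega_t\|-(2\lambda-\gamma)k\Big|\le C\big(1+\sqrt{\ell k/p}\big).$$

*Proof.* Condition on the past and on $N_t=\operatorname{tr}\Sigma^t$. By Lemma A.1, the two norms have laws $\sqrt{2/p}\,\chi_{N_t}$ and $\frac2p\chi_{N_t}\chi_{N_t-1}$, with independent chi factors. Subtract $\lambda$, respectively $2\lambda-\gamma$, from their logarithms and multiply by $\mathbf 1\{N_t\ge p/4\}$. Each resulting sequence is i.i.d. and centred, with sub-exponential norm $O(p^{-1/2})$. Bernstein's inequality bounds its sum by $C(\sqrt{\ell k/p}+\ell/\sqrt p)$ w.o.p. Finally, all $N_t$ are at least $p/4$ w.o.p. $\square$

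## Appendix B. Proofs of Section 3

### B.1 Alignment of the features

Fix either input $x$. Let $A_z^t=\sum_y(P^t)_{zy}\|x_y\|$, which lies in $[1/\Lambda,1]$ for $t\ge1$. With $\hat\xi^t=\xi^t/\|\xi^t\|$, decompose

$$\bar h_z^t:=\frac{h_z^t}{A_z^t\|\xi^t\|}=a_z^t\,\hat\xi^t+b_z^t,\qquad b_z^t\perp\xi^t .$$

At $t=0$ we omit nodes with zero feature.

**Lemma B.1.** *Outside $O(\Lambda)$ events of probability $O(\Lambda^{-5})$, all $z$ and $t\le m$ satisfy $a_z^t\ge a_0/2$, $\|\bar h_z^t\|\le2$, and*

$$\|b_z^t\|\le\varepsilon_t:=\min\Big\{C\Big(\frac1{t+1}+\frac\ell p\Big),\ \Lambda^Ce^{-t/(10p)}\Big\}.$$

Note that $\sum_t\varepsilon_t=O(\ell^2)$ and $\sum_{t\ge\lfloor\ell\rfloor}\varepsilon_t^2=o(1)$.

*Proof.* **One layer.** Condition on the first $t$ layers, fix $z$, and write $W=W^{t+1}$. The vector

$$\bar y=\frac{(Ph^t)_z}{A_z^{t+1}\|\xi^t\|}=a\,\hat\xi^t+b,\qquad b\perp\xi^t,$$

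is a convex combination of the $\bar h^t_y$, with the deterministic weights $P_{zy}A_y^t/A_z^{t+1}$. Put $\beta=\|b\|$, $g=W\hat\xi^t$, and $g'=Wb/\beta$. If $b=0$, use any unit vector orthogonal to $\xi^t$ in place of $b/\beta$. Then $g,g'$ are independent $\mathcal N(0,\frac2pI)$ vectors. Let $\rho=\|g_+\|$ and $\hat g=g_+/\rho=\hat\xi^{t+1}$.

Suppose that $a>0$. Let $\Sigma$ be the secant gate at $\bar y$ and $a\hat\xi^t$, and let $d=\Sigma g'$. Then $\bar h_z^{t+1}=a\hat g+\beta d/\rho$, so

$$a_z^{t+1}=a+\frac\beta\rho\langle d,\hat g\rangle,\qquad \|b_z^{t+1}\|=\frac{\beta X}\rho,\qquad X:=\sqrt{\|d\|^2-\langle d,\hat g\rangle^2}. \tag{3}$$

A row contributes to $\langle d-g',\hat g\rangle$ only if $0<g_i<\beta|g_i'|/a$. Hence

$$|\langle d-g',\hat g\rangle|\le\frac{\beta\|g'\|^2}{a\rho}. \tag{4}$$

Put $\eta=\sqrt{\ell/p}$. Call the layer *regular* if, for every $z$,

$$|\rho^2-1|,\ \|g'\|_\infty,\ |\langle g',\hat g\rangle|\le C\eta,\qquad \|g'\|\le2,\qquad \|\mathsf{ReLU}(W\bar y)\|\le(1+C\eta)\|\bar y\| .$$

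Each inequality holds w.o.p. by Gaussian and Bernstein bounds. Let $\mathcal E_t$ be the event that the first $t$ layers are regular, and that $a_z^j\ge a_0/2$ and $\|\bar h_z^j\|\le2$ for all $z$ and $j\le t$.

**Step 1: polynomial decay.** Assume $\mathcal E_t$. Write $\psi_i$ for the entries of $\Sigma$. Sign symmetry gives

$$\mathbb E\|d\|^2=\tfrac12\sum_i\mathbb E\big[(\psi_i^2+(1-\psi_i)^2)g_i'^2\big]=1-\sum_i\mathbb E\big[\psi_i(1-\psi_i)g_i'^2\big]\le1-c\beta .$$

For the last inequality, consider the event that $\sqrt p\,g_i'\in[1,2]$ and $-ag_i/(\beta g_i')\in[\frac13,\frac23]$. It has probability at least $c\beta$, and it forces $\psi_i\in[\frac13,\frac23]$.

On a regular layer, $\log(X/\rho)\le\frac12(\|d\|^2-\rho^2)+C\ell/p$. The difference $\|d\|^2-\rho^2$ has mean at most $-c\beta$. It is a sum of $p$ independent terms of sub-exponential norm $O(1/p)$. Its moment generating function at $\ell/2$ therefore gives

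$$\mathbb E\big[\|b_z^{t+1}\|^\ell\,\mathbf 1_{\text{regular}}\big]^{1/\ell}\le\beta e^{-c\beta+C\ell/p}\le e^{C\ell/p}(\beta-c_1\beta^2),$$

for a constant $0<c_1\le1/4$.

Let $B_t\le2$ be the largest unconditional $L^\ell$ norm of the variables $\|b_z^t\|\mathbf 1_{\mathcal E_t}$. By Minkowski's inequality, $\beta\mathbf 1_{\mathcal E_t}$ also has norm at most $B_t$. Since $\beta-c_1\beta^2\le(1-2c_1B_t)\beta+c_1B_t^2$, we get

$$B_{t+1}\le e^{C\ell/p}(B_t-c_1B_t^2),\qquad\text{hence}\qquad B_{t+1}^{-1}\ge e^{-C\ell/p}(B_t^{-1}+c_1).$$

Thus $B_t\le C(\frac1{t+1}+\frac\ell p)$. By Markov's inequality, $\|b_z^t\|\mathbf 1_{\mathcal E_t}\le e^5B_t$ w.o.p. Let $\mathcal E_t'$ be the intersection of $\mathcal E_t$ with these bounds for all nodes and all layers up to $t$.

**Step 2: exponential decay.** Let $t\ge p$ and assume $\mathcal E_t'$, so that $\beta\le C\ell/p=o(p^{-1/2})$. The variable $\sqrt{p/2}\,\langle g',\hat g\rangle$ is standard normal. With probability $1-o(1)$, it differs from $\sqrt{p/2}\,\langle d,\hat g\rangle$ by $o(1)$, by (4), and $\|d\|\le1+o(1)$. These estimates are uniform in the past. By Lemma A.1,

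$$\mathbb EX\le\mathbb E\|d\|-\mathbb E\frac{\langle d,\hat g\rangle^2}{2\|d\|}\le1-\frac5{8p}-\frac{1-o(1)}p\le e^{-3/(2p)}.$$

By (3), $\|\xi^{t+1}\|\|b_z^{t+1}\|=\|\xi^t\|\beta X$. Iterating from $t=p$, where $\mathbb E\|\xi^p\|\le1$, gives

$$\max_z\mathbb E\big[\|\xi^t\|\|b_z^t\|\mathbf 1_{\mathcal E_t'}\big]\le Ce^{-3t/(2p)}.$$

Lemma A.2 gives $\|\xi^t\|\ge\Lambda^{-C}e^{-7t/(5p)}$ w.o.p., because $7/5>5/4$. Markov's inequality now yields $\|b_z^t\|\mathbf 1_{\mathcal E'_t}\le\Lambda^Ce^{-t/(10p)}$ w.o.p. For $t<p$ this bound is trivial.

**Step 3: the events $\mathcal E_t$ persist.** Retain all the events above that hold w.o.p. Assumption 2.1 gives $\mathcal E_0$, with $a_z^0\ge a_0$ and $\|\bar h^0_z\|=1$. Suppose that $\mathcal E_t$ holds. Then $\|b_z^j\|\le\varepsilon_j$ for all $j\le t$. By (3) and (4), each $a_z^{j+1}$ differs from a convex combination of the $a_y^j$ by at most $C(\eta\varepsilon_j+\varepsilon_j^2)$.

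The downward change is at most $C\eta\varepsilon_j$. Indeed, $\langle d-g',\hat g\rangle\ge0$, because every contributing row has $g_i'<0$. Therefore

$$a_z^{t+1}\ge a_0-C\eta\ell^2\ge a_0/2 .$$

If $t+1\le\ell$, regularity gives $\|\bar h_z^{t+1}\|\le(1+C\eta)^{\ell}=1+o(1)$. Otherwise,

$$a_z^{t+1}\le1+o(1)+C\sum_{j\ge\lfloor\ell\rfloor}(\eta\varepsilon_j+\varepsilon_j^2)=1+o(1),\qquad \|b_z^{t+1}\|\le C\varepsilon_t=o(1).$$

In both cases $\mathcal E_{t+1}$ holds. $\square$

**Consequences for the gates.** Let $y$ be an aggregated feature or the reference vector entering layer $t$. Gaussian anti-concentration gives, w.o.p.,

$$|W_i^ty|\ge\Lambda^{-6}\|y\|. \tag{5}$$

Call row $i$ of layer $t$ *exceptional* if its ReLU gate differs from the reference gate at some node, for either input. By Lemma B.1 and regularity, this requires $|W_i^t\hat\xi^{t-1}|\le C\eta\varepsilon_{t-1}$. A binomial tail bound shows that the number $k_t$ of exceptional rows satisfies, w.o.p.,

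$$k_t\le C\big(p\sqrt\ell\,\varepsilon_{t-1}+\ell\big). \tag{6}$$

By (5), $k_t=0$ for all $t>t_*:=\lceil C_*p\ell\rceil$, where $C_*$ is a large constant.

### B.2 Proof of Theorem 3.1(i)

We may assume that $(P^m)_{vu}>0$. We interpolate between linear diffusion and the network by setting

$$H_t^\pm=\sum_z(P^{m-t})_{vz}\,h_z^{t}(x^\pm),\qquad \omega_t=H_t^+\wedge H_t^- .$$

Then $H_m^\pm=h_v^m(x^\pm)$. The difference $H_0^+-H_0^-=(P^m)_{vu}(x_u^+-x_u^-)$ is orthogonal to $\xi^0$, while $\langle H_0^-,\xi^0\rangle\ge a_0/\Lambda$. Hence $\|\omega_0\|\ge a_0\Lambda^{-2}(P^m)_{vu}$.

**Early layers.** Condition on the layers before $t$. The $i$-th coordinates of $(H_t^+,H_t^-)$ form a vector $R(W_i^t)\in\mathbb R^2$, with the same function $R$ for each row. Dropping the layer index, the identity $\alpha_+-(-\alpha)_+=\alpha$ gives

$$R(W_i)-R(-W_i)=(W_iH_{t-1}^+,\,W_iH_{t-1}^-).$$

For two independent rows, the determinant of these differences has modulus at least $c\|\omega_{t-1}\|/p$ with probability at least $1/2$. It is a signed sum of four determinants, each distributed as $\det(R(W_1),R(W_2))$. This last determinant therefore has modulus at least $c\|\omega_{t-1}\|/(4p)$ with probability at least $1/8$. It is a coordinate of $\omega_t$, and there are $\lfloor p/2\rfloor$ independent pairs of rows. Thus, w.o.p.,

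$$\|\omega_t\|\ge c\|\omega_{t-1}\|/p .$$

We use this for $t\le t_1=\lceil C_1\ell^{3/2}\rceil$, where $C_1$ is a large constant. The total loss in $\log\|\omega_t\|$ is $O(\ell^{5/2})$.

**Later layers.** Let $t>t_1$. Let $\Gamma$ be the $2\times2$ Gram matrix of $\Sigma^tW^t$, in an orthonormal basis of the plane of $\omega_{t-1}$. W.o.p., $\Gamma\succeq I/2$, and each row contributes a matrix of norm at most $C\ell/p$. Deleting the exceptional rows leaves a Gram matrix

$$\Gamma'\succeq(1-Ck_t\ell/p)\,\Gamma .$$

By (6) and the choice of $t_1$, we have $Ck_t\ell/p\le1/2$. On the remaining rows, $H_t^\pm$ agrees exactly with $\Sigma^tW^tH_{t-1}^\pm$. Deleting coordinates cannot increase an area, so

$$\log\frac{\|\omega_t\|}{\|\omega_{t-1}\|}\ge\frac12\log\det\Gamma'\ge\log\Big\|\wedge^2(\Sigma^tW^t)\frac{\omega_{t-1}}{\|\omega_{t-1}\|}\Big\|-\frac{Ck_t\ell}p .$$

By (6), $\sum_{t\le t_*}k_t\ell/p=O(\ell^{7/2})$. Lemma A.2 gives

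$$\log\|\omega_m\|\ge\log(P^m)_{vu}+(2\lambda-\gamma)m-C(E_m+\ell^4).$$

Lemmas B.1 and A.2 also give $\|H_m^\pm\|\le2\|\xi^m\|\le e^{\lambda m+CE_m}$. The claim follows from $2\|\Delta\|\ge\|\omega_m\|/(\|H_m^+\|\|H_m^-\|)$. $\square$

### B.3 Proof of Theorem 3.1(ii)

Given matrices $M_z^t$, define their *propagator* by

$$J^{j,j}_{zy}=\mathbf 1\{z=y\}I,\qquad J^{t,j}_{zy}=M_z^t\sum_{z'}P_{zz'}J^{t-1,j}_{z'y}.$$

The next lemma is deterministic. The perturbation may therefore depend on all the initial weights, as it does in training.

**Lemma B.2.** *Suppose that $\|J^{t,j}_{zy}\|\le K_0(P^{t-j})_{zy}$ for all $z,y$ and $0\le j\le t\le m$. If $\|\tilde M_z^t-M_z^t\|\le\epsilon$ and $\epsilon K_0m\le1/2$, then*

$$\|\tilde J^{t,j}_{zy}-J^{t,j}_{zy}\|\le2\epsilon K_0^2m\,(P^{t-j})_{zy},\qquad \|\tilde J^{t,j}_{zy}\|\le2K_0(P^{t-j})_{zy}.$$

*Proof.* In block-matrix notation,

$$\tilde J^{t,j}-J^{t,j}=\sum_{k=j+1}^tJ^{t,k}(\tilde M^k-M^k)\,P\,\tilde J^{k-1,j}.$$

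By induction on $t$, the $(z,y)$ block of each term has norm at most $2\epsilon K_0^2(P^{t-j})_{zy}$. This gives both bounds. $\square$

**Bounds at initialization.** Multiply each layer by $e^{-\lambda}$, which leaves $\phi$ unchanged. All features in the rest of this proof are rescaled accordingly. Consider three families $M_z^t=e^{-\lambda}\Sigma_z^tW^t$, where $\Sigma_z^t$ is the ReLU gate for $x^+$, the ReLU gate for $x^-$, or the secant gate between the two.

Given the past, each gate is balanced. For a basis vector $e_i$, Lemma A.1 and the triangle inequality give

$$\mathbb E\|J^{t,j}_{zy}e_i\|\le e^{-\lambda(t-j)}(P^{t-j})_{zy}.$$

For $t\le t_*$, Markov's inequality and a sum over $i$ yield $\|J^{t,j}_{zy}\|\le\Lambda^C(P^{t-j})_{zy}$.

For $t>t_*$, all three families equal $M^t=e^{-\lambda}\Sigma^tW^t$. Thus $J^{t,j}_{zy}=(P^{t-j})_{zy}M^t\cdots M^{j+1}$ when $j\ge t_*$. Apply Lemma A.2 to the images of the basis vectors and basis bivectors. When $j<t_*<t$, compose the propagators at $t_*$. Together with Lemma B.1 and (5), this gives a number $K_0=e^{CE_m}\ge\max(\Lambda,e^{\gamma t_*})$ with the following properties.

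- All three propagators satisfy the hypothesis of Lemma B.2.
- $\|\wedge^2(M^t\cdots M^{j+1})\|\le K_0e^{-\gamma(t-j)}$ for $t\ge j\ge t_*$.
- All aggregated and final features have norm in $[1/K_0,K_0]$.
- All pre-activation coordinates have modulus at least $1/K_0$.

In addition, $\|W^t\|\le4$ w.o.p.

**Perturbing the weights.** Suppose that $\|\tilde W^t-W^t\|\le K_0^{-10}$ for every $t$. First run the perturbed network with the original ReLU gates. By Lemma B.2, features and pre-activations change by $O(K_0^{-7})$. No pre-activation changes sign. By induction on the layer, this run is therefore the true perturbed network.

An entry of a secant gate is unchanged if its two pre-activations have equal signs. Otherwise they differ by at least $2/K_0$, and the entry changes by $O(K_0^{-6})$. Lemma B.2 thus applies to the secant propagator, and gives

$$\|\tilde h_z^t(x^+)-\tilde h_z^t(x^-)\|\le4K_0(P^t)_{zu}. \tag{7}$$

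Let $j=\min(m,t_*)$. Then $\|\tilde H_j^+-\tilde H_j^-\|\le4K_0(P^m)_{vu}$ and $\|\tilde H^+_j\|\le 2K_0$, so $\|\tilde\omega_j\|\le8K_0^2(P^m)_{vu}$.

After layer $j$ all gates coincide, and $\tilde\omega_t=(\wedge^2\tilde M^t)\tilde\omega_{t-1}$. Apply Lemma B.2 on a single node to the matrices $e^\gamma\wedge^2M^t$, which change by $O(K_0^{-10})$. We obtain

$$\|\tilde\omega_m\|\le2K_0e^{-\gamma(m-j)}\|\tilde\omega_j\|\le16K_0^4e^{-\Phi_m}.$$

The final features are nonnegative, so their angle is at most $\pi/2$. Their norms are at least $1/(2K_0)$. Hence

$$\|\tilde\Delta\|\le\frac{\|\tilde\omega_m\|}{\|\tilde H_m^+\|\|\tilde H_m^-\|}\le64K_0^6e^{-\Phi_m}.$$

On this ball, the final features are polynomials in the weights. Their first and second derivatives are sums of at most $m^2$ terms, each involving at most three propagators. They are therefore bounded by $K_0^C$, and so are the derivatives of $\phi(x^\pm)$. Take $K$ to be a sufficiently large power of $K_0$. $\square$

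### B.4 Proof of Theorem 3.2

We work on the event of Theorem 3.1. Put $\mu=\frac12(\phi(x^+)+\phi(x^-))$, $\alpha=w^\top U\Delta$, and $\bar f=w^\top U\mu$. Then

$$\mathcal L=\tfrac12(1-\alpha)^2+\tfrac12\bar f^{\,2},\qquad\text{so}\qquad \tfrac12-\mathcal L\le\alpha. \tag{8}$$

**Part (i).** Suppose that $K^{-12}e^{\Phi_m}\ge1$, and consider times $s\le K^{-12}e^{\Phi_m}$. Then $\|\Delta\|\le K^{-11}$ on the ball of Theorem 3.1. Let $\mathcal B$ be the ball of radius $K^{-3}$ around the initial parameters $\theta_0$. Taylor's formula with increments of length $K^{-3}$ bounds the derivative of $\Delta$ on $\mathcal B$ by $2K^{-8}+K^{-2}$.

On $\mathcal B$, it follows that $\nabla\alpha$, $\nabla^2\alpha$, and $\bar f\,\nabla^2\bar f$ are $o(1)$, while $\|\nabla\bar f\|\le1+o(1)$. Hence $\|\nabla^2\mathcal L\|\le2$ on $\mathcal B$.

Inside $\mathcal B$, a gradient step of size $\epsilon\le1/2$ decreases the loss by at least its squared length divided by $2\epsilon$. Along gradient flow, $\dot{\mathcal L}=-\|\dot\theta\|^2$. In both cases, as long as the trajectory stays in $\mathcal B$, the Cauchy–Schwarz inequality and (8) give

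$$\|\theta_s-\theta_0\|^2\le2s\big(\tfrac12-\mathcal L(\theta_s)\big)\le2s\,\alpha\le4sKe^{-\Phi_m}\|\theta_s-\theta_0\| .$$

The last step uses $\|w\|\le\|\theta_s-\theta_0\|$ and $\|U\|\le2$. Thus $\|\theta_s-\theta_0\|\le4K^{-11}$, and the flow cannot leave $\mathcal B$. At such a point the gradient has norm at most $9K^{-11}$, so the next step of gradient descent cannot leave $\mathcal B$ either. Therefore $|\alpha|\le8K^{-10}e^{-\Phi_m}$ throughout, which proves (i).

For the Remark, note that (8) and the Hessian bound can be averaged over pairs. Rescaling the initial weights only changes $K$ by a power of $\Lambda$. Without the normalization, (7) bounds the difference of the original final features by $4K_0e^{\lambda m}(P^m)_{vu}\le Ke^{-\Phi_m}$. This is all that the gradient-flow argument needs.

**Part (ii).** Let $\delta>0$ be the initial value of $\|\Delta\|$. We show that

$$\mathsf T_m\le\frac2\delta\operatorname{arsinh}\frac3\delta, \tag{9}$$

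however far the message-passing weights move.

Where the normalization is defined, $\mathcal L$ is locally Lipschitz and semialgebraic. Every subgradient flow of such a function satisfies $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020, Section 5). In particular, the parameters remain bounded on bounded time intervals, and the flow exists for all time.

Set

$$g=(1-\alpha)\Delta-\bar f\mu,\qquad \zeta=U^\top w,\qquad q=\zeta^\top g,\qquad \nu=\|w\|^2,\qquad Y=1-2\mathcal L .$$

The head evolves by $\dot w=Ug$ and $\dot U=wg^\top$. This gives the standard conservation law $UU^\top=I+ww^\top$ (see Arora et al., 2018). Consequently,

$$U^\top U=I+\frac{\zeta\zeta^\top}{1+\nu},\qquad Z:=\|\zeta\|^2=\nu(1+\nu),\qquad \dot\nu=2q .$$

By (8), $\alpha+q=Y$ and $\alpha\ge Y/2\ge q$. As $s\downarrow0$, we have $Y\sim2\delta^2s$ and $\sqrt Z\sim\delta s$. Since $Y$ is nondecreasing, both $Y$ and $\nu$ are positive for $s>0$.

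The vectors $\phi(x^\pm)$ are nonnegative unit vectors, so $\mu\perp\Delta$ and $\|\mu\|\ge\|\Delta\|$. Hence $\|g\|^2\ge(1-Y)\|\Delta\|^2\ge(1-Y)\alpha^2/Z$. Keeping only the head's contribution to the decrease of the loss, we find

$$\dot Y\ge2\Big((1+\nu)\|g\|^2+\frac{q^2}{1+\nu}\Big)\ge2(1-Y)\Big(\frac{\alpha^2}\nu+\frac{q^2}{1+\nu}\Big)\ge(1-Y)\,Y^2\,\frac{1+2\nu}{2Z}. \tag{10}$$

For the last step, the bracket is minimized over $\alpha\ge Y/2$, $q=Y-\alpha$, at $\alpha=Y/2$.

Let $Q=Y/(1-Y)$. Since $\dot Z\le(1+2\nu)Y$, inequality (10) implies that $Q/\sqrt Z$ is nondecreasing. Its initial limit is $2\delta$, so $Z\le Q^2/(4\delta^2)$. The function $(1+2\nu)/Z=\sqrt{1+4Z}/Z$ decreases in $Z$. Substituting in (10) gives

$$\dot Q\ge2\delta(1-Y)\sqrt{\delta^2+Q^2}.$$

Until the loss reaches $1/8$, we have $1-Y\ge1/4$ and $Q\le3$. Integration proves (9). Theorem 3.1(i) then gives (ii). The factor $\operatorname{arsinh}(3/\delta)$ is absorbed in $e^{CE_m}$, because $\Phi_m\le C\Lambda$ whenever it is finite.

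Finally, $m\le2p\Phi_m$, so $\ell\le C\log(np)+\log\Phi_m$. Thus $E_m=o(\Phi_m)$ when $\Phi_m\gg\log(np)$, and $\ell^4=o(\Phi_m)$ when $\Phi_m\gg\log^4(np)$. This proves (2). $\square$

The failure probabilities $1/(nmp)$ sum to $o(1)$ over the admissible depths. We may therefore apply Theorem 3.2 to all of them simultaneously.

## Appendix C. Proofs of Section 4

Let $X_m$ be the walk on $\mathbb Z$ that starts at $0$ and takes each of the steps $\pm1$ with probability $c_{\mathsf a}/2$, staying in place otherwise. For $\kappa>0$, the Chernoff bound gives

$$\Pr(|X_m|\ge r)\le2e^{-\kappa r}(c_{\mathsf r}+c_{\mathsf a}\cosh\kappa)^m. \tag{11}$$

Define $\kappa_*>0$ by $c_{\mathsf r}+c_{\mathsf a}\cosh\kappa_*=e^\gamma$, so that $\kappa_*=(1+o(1))\sqrt{2/(c_{\mathsf a}p)}$. The martingale $e^{\kappa_*X_t-\gamma t}$ is bounded until the first visit $\sigma_r$ to $r$. Optional stopping gives

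$$\mathbb E\,e^{-\gamma\sigma_r}=e^{-\kappa_*r}. \tag{12}$$

**Lemma C.1.** *Write $\mathsf F=\mathsf F_p(v,u)$. Then $\Phi_m\ge\mathsf F$ for all $m$. Some $m\le Cp(\mathsf F+\log p)$ satisfies $\Phi_m\le\mathsf F+C\log(p(2+\mathsf F))$.*

*Proof.* A walk that is at $u$ at time $m$ has $\sigma_u\le m$. This gives the first claim. For the second, let $M=\lceil(\mathsf F+\log2)/\gamma\rceil$. The event $\sigma_u>M$ contributes at most $e^{-\mathsf F}/2$ to $\mathbb E_ve^{-\gamma\sigma_u}$. Hence

$$\sum_{m=1}^Me^{-\Phi_m}\ge\sum_{m=1}^Me^{-\gamma m}\Pr{}_v(\sigma_u=m)\ge e^{-\mathsf F}/2 .$$

Take the largest term. $\square$

*Proof of Theorem 4.1.* For $m=r$, we have $(P^r)_{vu}=2(c_{\mathsf a}/2)^r$. In general, lifting the walk to $\mathbb Z$ gives

$$\Pr(X_m=r)\le(P^m)_{vu}\le\Pr(|X_m|\ge r).$$

Suppose that $m\gg r$. The local limit theorem (Lawler & Limic, 2010, Theorem 2.3.11) gives, for $r\le cm$,

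$$\Pr(X_m=r)=(2\pi c_{\mathsf a}m)^{-1/2}\exp\Big(-\frac{r^2}{2c_{\mathsf a}m}+O\Big(\frac1{\sqrt m}+\frac{r^3}{m^2}\Big)\Big).$$

Together with (11) at $\kappa=r/(c_{\mathsf a}m)$, this shows that

$$\Phi_m=(1+o(1))\Big(\frac{r^2}{2c_{\mathsf a}m}+\frac mp\Big)+O(\log m).$$

The bracket is at least $r\sqrt{2/(c_{\mathsf a}p)}\gg\log^4(rp)$. It also dominates $\log m=\log p+\log(m/p)$. Apply (2). $\square$

*Proof of Theorem 4.2.* We use the argument of Carne (1985). Let $\hat{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, and let $\mathsf C_j$ be the Chebyshev polynomial of degree $j$. The identity $(c_{\mathsf r}+c_{\mathsf a}\cos\vartheta)^m=\mathbb E\cos(X_m\vartheta)$ gives

$$(c_{\mathsf r}I+c_{\mathsf a}\hat{\mathbf A})^m=\mathbb E\,\mathsf C_{|X_m|}(\hat{\mathbf A}).$$

Each $\mathsf C_j(\hat{\mathbf A})$ has norm at most one, and its $(v,u)$ entry vanishes for $j<r$. Conjugating by $\mathbf D^{1/2}$ yields $(P^m)_{vu}\le\sqrt n\,\Pr(|X_m|\ge r)$. By (11) at $\kappa_*$,

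$$\Phi_m\ge\kappa_*r-\log(2\sqrt n)\qquad\text{for every }m.$$

In case (i), this is at least $(1+\varepsilon/2)\log B$. All depths $m\le B$ are admissible, so Theorem 3.2(i) applies.

On the ring, (12) gives $\mathsf F_p(v,u)\le\kappa_*r$. In case (ii), Lemma C.1 provides $m=O(p\log B)$ with $\Phi_m\le(1-\varepsilon/2)\log B$. At this depth, $E_m+\ell^4=o(\log B)$. Apply Theorem 3.2(ii). $\square$

## Appendix D. Proofs of Section 5

*Proof of Theorem 5.1.* By Lemma C.1, every depth has $\Phi_m\ge\mathsf F_p(v,u)\gg\log^4(np)$, so (2) holds uniformly over admissible depths. The same lemma provides an admissible depth with $\Phi_m=(1+o(1))\mathsf F_p(v,u)$. $\square$

*Proof of Proposition 5.2.* Let $r=\lfloor\sqrt p\rfloor$ and $n=r^2+r+1$. The first tree is a path on $n$ nodes, with $v$ an endpoint and $u$ at distance $r$. The second is a comb. Its backbone has nodes $v=0,1,\dots,r=u$, and a path of $r$ edges is attached to each of $0,\dots,r-1$. In both trees, the distance and effective resistance equal $r$, and the commute time of the simple walk is $2(n-1)r$.

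On the path, the walk before reaching $u$ has the law of $|X_t|$. By (12), $\mathsf F_p(v,u)\le\kappa_*r=O(1)$. Lemma C.1 and Theorem 3.2(ii) give the first bound.

On the comb, we may use the simple walk, since laziness only increases hitting times. Let $k=\lfloor p^{1/4}\rfloor$, and consider the passage from a backbone node $j$ to $j+k\le r$. The moves along the backbone form a simple walk reflected at $0$. By Kolmogorov's maximal inequality, the passage needs more than $\lfloor k^2/2\rfloor$ such moves with probability at least $1/2$.

Given these moves, the waiting times between them are independent. During each wait, the walk enters the tooth with probability at least $1/3$. It then reaches the tip before returning with probability $1/r$. From the tip, it needs at least $r^2/2$ steps to return with probability at least $1/2$, again by Kolmogorov's inequality. The passage therefore takes at least $r^2/2$ steps with probability at least

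$$\frac12\Big(1-\Big(1-\frac1{6r}\Big)^{\lfloor k^2/2\rfloor}\Big)\ge c .$$

Since $\gamma r^2\to1$, the Laplace transform of the passage time at $\gamma$ is at most $1-c$. The strong Markov property over $\lfloor r/k\rfloor$ consecutive passages gives $\mathsf F_p(v,u)\ge cp^{1/4}$. Lemma C.1 and Theorem 3.2(i) complete the proof. $\square$
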